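# A short convergence proof for Tikhonov regularized proximal methods for hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marschner and Staudigl state that all weak limit points of their double loop method solve a hierarchical variational inequality in Hilbert space. We show that this statement is false as printed, and give a short proof of its corrected form. The correction adds three hypotheses, one for each unjustified step of the original argument, and counterexamples show that none can be omitted. The proof uses one inequality for a single exact proximal step and needs no case distinction. We also prove the original conclusion for the entire original problem class when the Tikhonov parameter varies slowly and the errors are small.

## I. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space. The problem studied in this note is to find

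$$
u\in\mathcal S_0:=\operatorname{zer}(\mathbb A+\mathbb F)\quad\text{with}\quad\langle\mathbb Gu,v-u\rangle\ge0\quad\forall v\in\mathcal S_0. \tag{P}
$$

Its solution set is denoted by $\mathcal S_1$. The data are those of [1].

**Assumption 1.** The maps $\mathbb F,\mathbb G:\mathcal H\to\mathcal H$ are monotone, Lipschitz and weakly sequentially continuous. The operator $\mathbb A$ is maximally monotone with bounded domain, and $\mathcal S_0\neq\varnothing$.

The method of Marschner and Staudigl [1] takes inexact proximal steps for $\mathbb A+\mathbb F+\beta_t\mathbb G$, with errors $\mathsf e_t$. Their main theorem [1, Theorem 9] asserts that if $\sum_t\beta_t=\infty$ and $\mathsf e_t/\beta_t\to0$, then the iterates are bounded and their weak limit points lie in $\mathcal S_1$.

**This assertion is false, so we do not prove it verbatim.** Three steps of the argument in [1] go beyond its hypotheses.

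- **(a)** It uses $\beta_t\to0$, which is evidently intended but not assumed.
- **(b)** It invokes [1, Lemma 2], which fails for a rotation of the plane.
- **(c)** It infers strong convergence from weak convergence and convergence of the norms, without identifying the limit of the norms.

Each of these gaps leads to a counterexample to the theorem itself (Section V).

### A. Contributions

Theorem 2 is the corrected main theorem. It adds one hypothesis for each gap and has the stronger conclusion that the distance to $\mathcal S_1$ tends to zero. The proof in [1] carries the errors through every estimate and then treats three cases according to which index sets are infinite. We instead show that one exact step either lands near $\mathcal S_1$ or reduces the distance to $\mathcal S_1$ by a fixed multiple of $\beta$ (Lemma 1). The errors then enter through a single triangle inequality.

Theorem 4 is an independent complement that adds nothing to Assumption 1. It gives the conclusion of [1] for a class of parameters that includes $\beta_t=t^{-b}$ with $0<b<1/2$ and $\mathsf e_t=o(\beta_t^3)$. For $1/2<b\le1$ that conclusion can fail.

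The closest predecessor of Theorem 2 is the finite-dimensional result of Facchinei, Pang, Scutari and Lampariello [2], where $\mathbb G$ is monotone plus. Using the distance to $\mathcal S_1$ as a Lyapunov function, and applying compactness where it fails to decrease, are known ideas; see [2] and the earlier work of Ogura and Yamada [3], Cabot [4] and Solodov [5]. Our simplification is to apply them once to the exact proximal map, without reference to an orbit.

For merely monotone $\mathbb G$, the papers [6], [7], [8] obtain upper-level optimality by averaging, whereas Theorem 4 concerns the iterates themselves. Its last step, that increments of size $o(\beta_t)$ force optimality, comes from hierarchical fixed point theory [9], [10]. Lemma 3 is a perturbed version of the $O(k^{-1/2})$ bound on proximal increments of Brézis and Lions [11]. We know of no earlier source for Theorem 4(ii) or Example 3.

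## II. PRELIMINARIES

We use the following textbook facts about a maximally monotone operator $\mathbb B$; see [12].

- Adding a continuous monotone map $\mathcal H\to\mathcal H$ to $\mathbb B$ preserves maximal monotonicity.
- The resolvent $J=(\mathrm{Id}+\mathbb B)^{-1}$ is defined on $\mathcal H$ and is firmly nonexpansive: $\|Jx-Jy\|^2+\|(Jx-Jy)-(x-y)\|^2\le\|x-y\|^2$.
- If $y_n\in\mathbb Bx_n$, $x_n\rightharpoonup x$ and $y_n\to y$, then $y\in\mathbb Bx$.
- The set $\operatorname{zer}\mathbb B$ is closed and convex, and it is nonempty if $\operatorname{dom}\mathbb B$ is bounded.

Thus $\mathcal S_0$ and $\mathcal S_1=\operatorname{zer}(\mathbb G+\mathsf N_{\mathcal S_0})$ are nonempty closed convex subsets of $\operatorname{dom}\mathbb A$, where $\mathsf N$ denotes the normal cone. Minty's lemma states that, for $u\in\mathcal S_0$,

$$
u\in\mathcal S_1\iff\langle\mathbb Gv,u-v\rangle\le0\quad\forall v\in\mathcal S_0. \tag{1}
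$$

Fix a proximal parameter $\alpha>0$ and put

$$
d(x)=\operatorname{dist}(x,\mathcal S_1),\qquad D=\operatorname{diam}(\operatorname{dom}\mathbb A),\qquad \kappa=\alpha^{-1}\sup_{x\in\operatorname{dom}\mathbb A}\|\mathbb Gx\|<\infty .
$$

For $\beta\ge0$, let $J_\beta$ be the resolvent of $\alpha^{-1}(\mathbb A+\mathbb F+\beta\mathbb G)$. The point $J_\beta w$ is called $\bar u_{\alpha,\beta}(w)$ in [1]. It lies in $\operatorname{dom}\mathbb A$ and is characterized by

$$
u=J_\beta w\iff\alpha(w-u)-\beta\mathbb Gu\in(\mathbb A+\mathbb F)u. \tag{2}
$$

For $u=J_\beta w$ and $p\in\mathcal S_0$, monotonicity of $\mathbb A+\mathbb F$ gives

$$
\frac{2\beta}{\alpha}\langle\mathbb Gu,u-p\rangle\le2\langle w-u,u-p\rangle=\|w-p\|^2-\|u-p\|^2-\|w-u\|^2. \tag{3}
$$

Applying the third fact above to (2) gives

$$
u_n=J_{b_n}w_n\rightharpoonup u,\quad b_n\to0,\quad w_n-u_n\to0\quad\Longrightarrow\quad u\in\mathcal S_0. \tag{4}
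$$

## III. ALGORITHM

Given $w^1\in\mathcal H$ and positive sequences $(\beta_t)$ and $(\mathsf e_t)$, the outer loop produces points satisfying

$$
\|w^{t+1}-J_{\beta_t}w^t\|\le\mathsf e_t. \tag{5}
$$

In [1], the point $w^{t+1}$ is computed by an inertial forward-backward inner loop. That loop enters the main theorem only through (5), so we treat every sequence satisfying (5). The parameter condition of [1] is the following.

**Assumption 2.** $\sum_t\beta_t=\infty$ and $\mathsf e_t/\beta_t\to0$.

The next assumption closes the three gaps.

**Assumption 3.**

- **(a)** $\beta_t\to0$.
- **(b)** If $u\in\mathcal S_0$, $p\in\mathcal S_1$ and $\langle\mathbb Gu,u-p\rangle\le0$, then $u\in\mathcal S_1$.
- **(c)** If $x_n\in\operatorname{dom}\mathbb A$, $x_n\rightharpoonup x$ and $\limsup_n\langle\mathbb Gx_n,x_n-x\rangle\le0$, then $x_n\to x$.

Condition (b) is the property claimed in [1, Lemma 2]. It holds when $\mathbb G$ is *monotone plus*, meaning that $\langle\mathbb Gx-\mathbb Gy,x-y\rangle=0$ implies $\mathbb Gx=\mathbb Gy$. Indeed, the chain

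$$
0\ge\langle\mathbb Gu,u-p\rangle\ge\langle\mathbb Gp,u-p\rangle\ge0
$$

then gives $\mathbb Gu=\mathbb Gp$ and $\langle\mathbb Gu,v-u\rangle=\langle\mathbb Gp,v-p\rangle\ge0$ for all $v\in\mathcal S_0$. Gradients of convex functions and strictly monotone maps are monotone plus.

Condition (c) is Browder's condition $(S)_+$ on $\operatorname{dom}\mathbb A$. It is automatic if $\operatorname{dom}\mathbb A$ is relatively compact, and hence in finite dimensions. A strongly monotone $\mathbb G$ satisfies both (b) and (c) in every Hilbert space.

## IV. CONVERGENCE ANALYSIS

### A. The corrected main theorem

**Lemma 1.** *Under Assumptions 1, 3(b) and 3(c), for every $\varepsilon>0$ there is $\eta>0$ such that*

$$
d(J_\beta w)\le\max\{\varepsilon,\;d(w)-\eta\beta\}\qquad\forall w\in\mathcal H,\ \forall\beta\in(0,\eta].
$$

*Proof.* Otherwise, for some $\varepsilon>0$, there are $w_n\in\mathcal H$ and $b_n\in(0,1/n]$ such that $u_n=J_{b_n}w_n$ satisfies

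$$
d(u_n)>\varepsilon\qquad\text{and}\qquad d(w_n)<d(u_n)+b_n/n.
$$

Let $p_n$ be the projection of $w_n$ onto $\mathcal S_1$. Since $d(u_n)\le\|u_n-p_n\|\le D$, inequality (3) gives

$$
\|w_n-u_n\|^2+\frac{2b_n}{\alpha}\langle\mathbb Gu_n,u_n-p_n\rangle\le d(w_n)^2-d(u_n)^2\le(2D+1)\frac{b_n}{n}.
$$

The inner products are bounded, so $w_n-u_n\to0$. Dropping the first term and dividing by $b_n$ gives

$$
\limsup_n\,\langle\mathbb Gu_n,u_n-p_n\rangle\le0. \tag{6}
$$

Pass to a subsequence with $p_n\rightharpoonup p\in\mathcal S_1$ and $u_n\rightharpoonup u$. By (4), $u\in\mathcal S_0$.

Both limits are strong. (In finite dimensions this paragraph can be skipped.) Since $p_n$ solves (P), we have $\langle\mathbb Gp_n,p_n-p\rangle\le0$, so $p_n\to p$ by (c). Weak continuity of $\mathbb G$ then gives $\langle\mathbb Gu_n,p_n-u\rangle\to\langle\mathbb Gu,p-u\rangle$, which is nonpositive by (1). Adding this to (6) and applying (c) gives $u_n\to u$.

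Now (6) reads $\langle\mathbb Gu,u-p\rangle\le0$, so $u\in\mathcal S_1$ by (b). This contradicts $d(u)=\lim_n d(u_n)\ge\varepsilon$. ∎

**Theorem 2.** *Under Assumptions 1–3, every sequence satisfying (5) is bounded and has $d(w^t)\to0$. In particular, all its weak limit points lie in $\mathcal S_1$.*

*Proof.* The point $w^{t+1}$ is within $\mathsf e_t\to0$ of $\operatorname{dom}\mathbb A$, so the sequence is bounded. Fix $\varepsilon>0$ and take $\eta$ from Lemma 1. Choose $T$ so that $\beta_t\le\eta$ and $\mathsf e_t\le\min\{\varepsilon,\eta\beta_t/2\}$ for $t\ge T$. For these $t$,

$$
d(w^{t+1})\le d(J_{\beta_t}w^t)+\mathsf e_t\le\max\Big\{2\varepsilon,\;d(w^t)-\frac\eta2\beta_t\Big\}.
$$

By induction,

$$
d(w^{t+1})\le\max\Big\{2\varepsilon,\;d(w^T)-\frac\eta2\sum_{s=T}^t\beta_s\Big\}.
$$

The sum diverges, so eventually $d(w^t)\le2\varepsilon$. Hence $d(w^t)\to0$. Being convex and continuous, $d$ is weakly lower semicontinuous, and so it vanishes at every weak limit point. ∎

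### B. Merely monotone data

We now drop Assumptions 3(b) and 3(c). If $u=J_{\beta'}w$, then (2) shows that $u=J_\beta\big(w+\alpha^{-1}(\beta-\beta')\mathbb Gu\big)$. Therefore

$$
\|J_\beta w-J_{\beta'}w\|\le\kappa|\beta-\beta'|. \tag{7}
$$

Write

$$
\rho_t=w^{t+1}-w^t,\qquad r_t=\|\rho_t\|,\qquad\sigma_t=\sqrt2\,\big(\mathsf e_t+\mathsf e_{t+1}+\kappa|\beta_{t+1}-\beta_t|\big).
$$

**Lemma 3.** *Under Assumption 1, let $(w^t)$ satisfy (5) and have diameter at most $R$, where $R>0$. Then, for $1\le k<t$,*

$$
r_t\le\frac12r_{t-k}+\frac{R}{\sqrt k}+\frac32\sum_{s=t-k}^{t-1}\sigma_s.
$$

*Proof.* The vector $y=J_{\beta_s}w^{s+1}-J_{\beta_s}w^s$ satisfies $\|y\|^2+\|y-\rho_s\|^2\le r_s^2$ by firm nonexpansiveness. It also satisfies $\|\rho_{s+1}-y\|\le\sigma_s/\sqrt2$ by (5) and (7). The triangle inequality in $\mathcal H\times\mathcal H$ therefore gives

$$
r_{s+1}^2+\|\rho_{s+1}-\rho_s\|^2\le(r_s+\sigma_s)^2. \tag{8}
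$$

In particular, $r_{s+1}\le r_s+\sigma_s$.

Below, sums over $s$ run from $t-k$ to $t-1$. Put $E=\sum_s\sigma_s$, $m_s=r_s+\sum_{j=s}^{t-1}\sigma_j$ and $m=m_{t-k}=r_{t-k}+E$. The numbers $m_s$ and $m_{s+1}$ exceed $r_s+\sigma_s$ and $r_{s+1}$ by the same nonnegative amount. Hence (8) implies $\|\rho_{s+1}-\rho_s\|^2\le m_s^2-m_{s+1}^2$, and telescoping gives

$$
r_t^2+\sum_s\|\rho_{s+1}-\rho_s\|^2\le m^2.
$$

Summation by parts and the Cauchy–Schwarz inequality yield

$$
\sum_s r_s^2=\langle\rho_t,w^t-w^{t-k}\rangle-\sum_s\langle\rho_{s+1}-\rho_s,w^{s+1}-w^{t-k}\rangle\le Rm\sqrt{k+1}.
$$

So some index $s$ in the sum has $r_s^2\le2Rm/\sqrt k$, and thus $r_s\le m/2+R/\sqrt k$. The claim follows from $r_t\le r_s+E$. ∎

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, that $\beta_t\to0$, and that $(w^t)$ satisfies (5).*

*(i) The sequence is bounded and its weak limit points lie in $\mathcal S_0$.*

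*(ii) If $\mathsf e_t+|\beta_{t+1}-\beta_t|=o(\beta_t^3)$, then its weak limit points lie in $\mathcal S_1$.*

*Proof.* (i) Boundedness follows as in Theorem 2. Since $\sigma_t\to0$, Lemma 3 gives $\limsup_t r_t\le2R/\sqrt k$ for every $k$, so $r_t\to0$. The points $u^t=J_{\beta_t}w^t$ satisfy $\|u^t-w^t\|\le r_t+\mathsf e_t\to0$, and (4) applies.

(ii) The hypothesis gives $\beta_{t+1}/\beta_t\to1$, $\sigma_t=o(\beta_t^3)$ and $\beta_{t+1}^{-2}-\beta_t^{-2}\to0$. Fix $K\ge1$ and let $k=\lceil K^2\beta_t^{-2}\rceil$. Then $k=o(t)$. Uniformly for $t-k\le s\le t$, we have $\beta_s^{-2}-\beta_t^{-2}=o(k)$ and hence $\beta_s/\beta_t\to1$. The sum in Lemma 3 is therefore $o(k\beta_t^3)=o(\beta_t)$. For large $t$ we obtain

$$
\frac{r_t}{\beta_t}\le\frac23\,\frac{r_{t-k}}{\beta_{t-k}}+\frac{2R}{K}.
$$

By induction, $r_t/\beta_t$ is bounded. Since $t-k\to\infty$, its upper limit is at most $6R/K$. As $K$ is arbitrary, $r_t=o(\beta_t)$.

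For $v\in\mathcal S_0$, monotonicity of $\mathbb G$ and (3) now give

$$
\langle\mathbb Gv,u^t-v\rangle\le\langle\mathbb Gu^t,u^t-v\rangle\le\alpha D\,\frac{r_t+\mathsf e_t}{\beta_t}\to0.
$$

By (i) and (1), every weak limit point lies in $\mathcal S_1$. ∎

## V. COUNTEREXAMPLES

Each example satisfies Assumptions 1 and 2 and two of the three parts of Assumption 3. We take $\alpha=1$ and $\beta_t\le1$, and exhibit an exact orbit $x^{t+1}=J_{\beta_t}x^t$ with a weak limit point $\bar x\notin\mathcal S_1$.

This suffices for any inner loop. Choose $0<\delta<d(\bar x)$ and $\mathsf e_t=\delta2^{-t}\beta_t^3$. By nonexpansiveness, every sequence satisfying (5) with $w^1=x^1$ has $\|w^t-x^t\|\le\delta$ for all $t$. It therefore also has a weak limit point outside $\mathcal S_1$.

**Example 1 (without (a)).** Let $\mathcal H=\mathbb R$, $\mathbb A=\mathsf N_{[-1,1]}$, $\mathbb Fx=x$, $\mathbb G\equiv-1$ and $\beta_t\equiv1$. Then $\mathcal S_0=\mathcal S_1=\{0\}$, but $x^t\equiv1$ is an exact orbit.

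**Example 2 (without (b)).** Rotations are the classical obstruction, and [6] uses them against an explicit Tikhonov scheme. Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbb A$ be the normal cone operator of the closed unit disc, $\mathbb F=0$ and $\mathbb Gx=ix$.

Then $\mathcal S_0$ is the disc, and testing (P) with $v=-iu$ shows that $\mathcal S_1=\{0\}$. On the disc, $J_\beta x=x/(1+i\beta)$. Starting from $x^1=1$, we get

$$
|x^{t+1}|^2=\prod_{s\le t}(1+\beta_s^2)^{-1}.
$$

For $\beta_t=t^{-b}$ with $1/2<b\le1$, this product has a positive limit, so no limit point solves (P). In particular, the threshold $b=1/2$ given by Theorem 4(ii) cannot be raised.

**Example 3 (without (c)).** Here both levels are convex minimization problems, and the upper objective is linear. Let $\mathcal H=\ell^2$ with standard basis $\xi_0,\xi_1,\dots$, and let $c_n=4^{-n}$. Define

$$
\mathcal K=\Big\{x\ge0:\sum_{n\ge0}x_n\le1\Big\},\qquad f(x)=\sum_{n\ge1}c_n^2[x_n-x_0]_+,\qquad g(x)=x_0-\sum_{n\ge1}c_nx_n.
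$$

Take $\mathbb A=\partial f+\mathsf N_{\mathcal K}$, $\mathbb F=0$ and $\mathbb G=\nabla g$. The map $\mathbb G$ is constant, hence monotone plus. We have $\mathcal S_0=\{x\in\mathcal K:x_n\le x_0\ \forall n\}$. On this set $g(x)\ge\frac23x_0$, so $\mathcal S_1=\{0\}$.

Fix $m\ge1$. We describe the iteration for two values of $\beta$.

*For $\beta=2c_m$, the iterates of $J_\beta$ converge strongly to $\xi_m$.* Using $c_n^2[x_n-x_0]_+\ge\min\{c_n^2,\beta c_n\}(x_n-x_0)$, we find on $\mathcal K$ that

$$
f(x)+\beta g(x)\ge\tfrac23\beta x_0+\sum_{n\ge1}\min\{(c_n-c_m)^2-c_m^2,\,0\}\,x_n,
$$

with equality at $\xi_m$. The coefficient of $x_m$ is $-c_m^2<0$, and all other coefficients are strictly larger. Thus $\xi_m$ is the unique minimizer of $f+\beta g$ on $\mathcal K$. The iterates of the resolvent of a maximally monotone operator converge weakly to a zero whenever one exists [13], so here they converge weakly to $\xi_m$. The convergence is strong because $\|x-\xi_m\|^2\le2-2x_m$ on $\mathcal K$.

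*For $\beta=0$ and $N=c_m^{-2}$, we have $J_0^N\xi_m=(\xi_0+\xi_m)/2$.* Let $y_s=s\xi_0+(1-s)\xi_m$ for $0\le s\le\frac12$, and put $s'=\min\{s+c_m^2,\frac12\}$. The vector $y_s-y_{s'}=(s'-s)(\xi_m-\xi_0)$ is a subgradient of the $m$-th summand of $f$ at $y_{s'}\in\mathcal K$. All other summands are minimal there. Hence $J_0y_s=y_{s'}$, which proves the claim.

Start at $x^1=0$ and define $(\beta_t)$ in stages $m=1,2,\dots$. In stage $m$, first use $\beta_t=2c_m$ for at least $1/c_m$ steps, continuing until the iterate is within $1/m$ of $\xi_m$. Then use $\beta_t=c_m^3$ for $c_m^{-2}$ steps. This gives $\beta_t\to0$ and $\sum_t\beta_t=\infty$.

By (7) and nonexpansiveness, stage $m$ ends within $1/m+\kappa c_m$ of $(\xi_0+\xi_m)/2$. Therefore $\xi_0/2\notin\mathcal S_1$ is a weak limit point of the orbit.
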